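# Single-Pass Water Filling for PHEV Charging With Staggered Entry Times: Order by Laxity

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all plug-in hybrid electric vehicles (PHEVs) under a transformer plug in together, one pass of water filling in order of exit time gives the flattest load. We ask what one pass can guarantee when the entry times differ. Each PHEV has one charging window, known before the pass, and a constant power limit; the nonPHEV load is nonnegative. Ordering by exit time, entry time, or length of stay can then miss the optimal peak by an unbounded factor. We prove that ordering by laxity, the time a PHEV can afford to stay idle, is within an absolute constant of the optimum, simultaneously for the peak and every $L^p$ norm of the load. The constant obtained is 900 and is not optimized. Among positive priority indices that depend on a PHEV's stay, energy need, and power limit and are homogeneous in time and power, only those comparable to a positive power of the laxity have a bounded peak ratio. Without power limits, and with arbitrary tie breaking, the worst-case peak ratio of the laxity order is exactly $2+\ln 2$.**

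***Index Terms*—Approximation ratio, demand-side management (DSM), laxity, plug-in hybrid electric vehicle (PHEV), priority rule, water filling.**

## I. Introduction

A LOW-VOLTAGE transformer (LVT) that supplies many PHEVs needs their charging to be spread over time. Mou, Xing, Lin, and Fu [1] gave a very light protocol for this purpose. The LVT hands the current load curve to one PHEV after another, and each adds its own demand by water filling. No decision is revised. If all PHEVs are present from the start and act in order of exit time, this single pass is optimal.

Once the entry times differ, even two PHEVs can make every order suboptimal. Reference [1] handles late entries by replanning for the PHEVs present. But when the windows are announced in advance, it is natural to keep the single pass and ask who should go first, and whether a simple order keeps the loss bounded.

Existing methods for general windows use other mechanisms. Reference [2] reaches the optimum through repeated exchanges between the utility and the vehicles. Reference [3] computes it centrally by maximum flows and analyzes two real-time algorithms. Reference [4] applies water filling by departure time anew at each arrival.

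A single irrevocable pass has been studied in online load balancing, where the order is imposed. With $N$ resources, here time slots, greedy assignment loses a factor $\Theta(\log N)$ in the peak [5]. For divisible loads without power limits, [6] shows that no deterministic online rule has a better worst case than water filling. The worst inputs are nested windows, so the logarithm persists for intervals. Choosing the order leads to the priority algorithms of [7], but for indivisible jobs with arbitrary sets of resources no fixed priority order gives a constant [8]. Laxity is a standard real-time priority, also in vehicle charging [9], although real-time least-laxity-first scheduling can need an unbounded multiple of the optimal capacity [10]. We know of no earlier constant guarantee for one pass of water filling with arbitrary windows and power limits.

In this paper, we prove such a guarantee for the laxity order. We then characterize the homogeneous priority indices with a bounded peak ratio. With a common entry time, the order of [1] can be read as "earliest exit first" or as "shortest stay first," and both readings fail in general. Finally, we determine the exact constant when power limits are absent.

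Three ingredients come from earlier work. Lemma 2 is a weighted version of a capacity bound of Chen, Megow, and Schewior [11] (see also [12]), which we derive from classical maximal inequalities [13]. The nested instance of Lemma 4 and the level-set growth argument in Theorem 3 follow ideas used in [5] and [6]. The main new tool is Lemma 3.

Section II sets up the model. Section III contains the three theorems and their proofs. Section IV works through small examples, and Section V concludes.

## II. Preliminaries and Problem Formulation

This section describes the charging model and the single pass, and then defines the performance measure.

### A. Charging Model

The horizon is a bounded half-open interval. Loads are right-continuous step functions on it, and the nonPHEV load is $q\ge 0$. We write $|T|$ for the measure of a set, $1_T$ for its indicator, and $y_+=\max(y,0)$.

PHEV $i$ has a window $W_i=[s_i,d_i)$, an energy need $b_i>0$, and a power limit $r_i\in(0,\infty]$. A profile $p$ is *feasible* for it if $p$ vanishes outside $W_i$, $0\le p\le r_i$, and $\int p=b_i$. A *feasible load* is $q$ plus one feasible profile for each PHEV. The *laxity* and the *average power* of PHEV $i$ are

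$$\ell_i=|W_i|-\frac{b_i}{r_i},\qquad \rho_i=\frac{b_i}{|W_i|}. \tag{1}$$

A PHEV with zero laxity has no choice and is counted in $q$, so we assume $\ell_i>0$.

The slotted model is the special case in which the endpoints are integers and $q$ is constant on unit slots. Water filling then produces profiles that are constant on slots.

### B. Water Filling

Number the PHEVs $1,\ldots,n$ in the order in which they act. Starting from $x_0=q$, the pass computes

$$p_i=1_{W_i}\min\{r_i,(h_i-x_{i-1})_+\},\qquad x_i=x_{i-1}+p_i \tag{2}$$

where the *level* $h_i$ is chosen so that $\int p_i=b_i$.

*Lemma 1:* The following properties hold.

1) If $p_i(t)>0$, then $x_i(t)\le h_i$.
2) The set $D_i=\{t\in W_i: x_i(t)\ge h_i\}$ satisfies $|D_i|\ge \ell_i$.
3) For every feasible profile $p$ of PHEV $i$ and every measurable set $T$,
$$\Big|\int_T p-\rho_i|T\cap W_i|\Big|\le \rho_i\ell_i .$$

*Proof:* Property 1 is immediate from (2). On $W_i\setminus D_i$ we have $p_i=r_i$, so this set has measure at most $b_i/r_i$. This gives Property 2.

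If $r_i=\infty$, then $\rho_i\ell_i=b_i$ and Property 3 is trivial. Otherwise put $m=|T\cap W_i|$. Then $\int_Tp-\rho_im\le\min(b_i,r_im)-\rho_im$. The right side is largest at $m=b_i/r_i$, where it equals $\rho_i\ell_i$. Applying this to $W_i\setminus T$ gives the opposite inequality. ■

### C. Problem Formulation

The *peak ratio* of an ordering rule is the supremum of $\|x_n\|_\infty/\|z\|_\infty$ over all instances, all ways of breaking ties, and all feasible loads $z$. We want to know which rules have a finite peak ratio, and whether they also control other norms of the load. The squared deviation from a flat curve, used in [1], admits no multiplicative guarantee, because its optimum can be zero while every pass leaves it positive (Section IV).

## III. Main Results

We first analyze the laxity order. We then turn to other orders, and finally to PHEVs without power limits.

### A. Water Filling in Order of Laxity

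**Algorithm 1** Single Pass in Order of Laxity

**Input:** $q$ and $W_i,b_i,r_i$, $i=1,\ldots,n$
**Output:** $p_i$, $i=1,\ldots,n$

1: Each PHEV sends its laxity to the LVT
2: The LVT renumbers the PHEVs so that $\ell_1\le\cdots\le\ell_n$
3: **for** $i=1,\ldots,n$ **do**
4: &emsp;PHEV $i$ receives $x_{i-1}$, applies (2), and returns $x_i$
5: **end for**

The sorting need not be exact. For $\mu\ge1$, call an order *$\mu$-sorted* if $\ell_i\le\mu\ell_j$ whenever $i<j$. Algorithm 1 has $\mu=1$. If each PHEV reports only $\lfloor\log_2\ell_i\rfloor$, then $\mu=2$.

*Theorem 1:* For every $\mu$-sorted order, every feasible load $z$, and every $y\ge0$,

$$\int (x_n-y)_+\le\int(900\mu z-y)_+. \tag{3}$$

Consequently, $\|x_n\|_p\le 900\mu\|z\|_p$ for all $1\le p\le\infty$.

The proof uses two lemmas. The first says that dividing all laxities by 20 has only a bounded effect on the load that must be carried.

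*Lemma 2:* Let $T$ be a finite union of intervals. There is a function $w$ with $0\le w\le1$, $w=1$ almost everywhere on $T$, and $\int w\le7|T|$, such that every feasible profile $p$ of every PHEV $i$ satisfies

$$\int wp\ \ge\ \rho_i\Big(|T\cap W_i|-\frac{\ell_i}{20}\Big). \tag{4}$$

*Proof:* Let $M(t)$ be the supremum of $|T\cap J|/|J|$ over bounded open intervals $J\ni t$ of the real line. Put $O=\{M>1/20\}$ and $w=M1_O$.

For $0<\lambda<1$, any compact subset of the open set $\{M>\lambda\}$ is covered by finitely many intervals in which $T$ has density above $\lambda$. A minimal such cover contains each point at most twice, so its part outside $T$ has measure at most $2(1/\lambda-1)|T|$. Thus $|\{M>\lambda\}|\le(2/\lambda-1)|T|$, and

$$\int w\le\frac{|O|}{20}+\int_{1/20}^1|\{M>\lambda\}|\,d\lambda\le(1+2\ln20)|T|\le7|T|.$$

Let $m=|T\cap W_i|$ and let $W$ be the interior of $W_i$. If $m>|W|/20$, then $w\ge m/|W|$ on $W$, so $\int wp\ge\rho_im$.

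Otherwise we claim that $|O\cap W|\ge20m$. This is clear if $W\subseteq O$. If not, every component $C$ of $O\cap W$ has an endpoint outside $O$, which forces $|T\cap C|\le|C|/20$. Summing over the components proves the claim. Property 3 now gives $\int wp\ge\frac1{20}\int_Op\ge\frac1{20}\rho_i(20m-\ell_i)$. ■

The second lemma undoes the decisions of a batch of PHEVs with similar laxities. For a set $A$ of PHEVs, define

$$c_A=\sum_{i\in A}\rho_i1_{W_i},\qquad \rho(A)=\sum_{i\in A}\rho_i,\qquad \Lambda(A)=\sum_{i\in A}\rho_i\ell_i .$$

For a step function $\theta$, let $\mathrm{TV}(\theta)$ be the sum of the absolute values of its jumps, and let

$$V_i(\theta)=\int(x_i-\theta)_+$$

be the energy above the threshold $\theta$. Fix $\kappa=128\mu$ and $\gamma=32\mu$.

The idea is to lower the threshold on the windows of a well-chosen subset of the batch. The other PHEVs can then do harm only near jumps of the threshold, and this harm is proportional to their laxity.

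*Lemma 3:* Let $B=\{k+1,\ldots,k'\}$, and suppose that $\ell_i\le2\mu L$ for all $i\in B$. For every step function $\theta$ there is a set $G\subseteq B$ such that, with $Y=\mathrm{TV}(\theta)+2\kappa\rho(G)$,

$$V_{k'}(\theta)+(\gamma-1)\Lambda(G)\le V_k(\theta-\kappa c_G)+\frac{LY}{21}. \tag{5}$$

*Proof:* For $A\subseteq B$ and $k\le i\le k'$, put

$$\theta_i^A=\theta-(\kappa-1)c_A-c_{\{j\in A:\,j>i\}},\qquad \psi^A=\max_{k\le i\le k'}\big(x_i-\theta_i^A\big).$$

Choose $G\subseteq B$ to maximize

$$F(A)=\int(\psi^A)_+-\gamma\Lambda(A).$$

Write $\theta_i=\theta_i^G$, $\psi=\psi^G$, $v_i=x_i-\theta_i$, and $T=\{\psi>0\}$. Since $\psi^\emptyset=x_{k'}-\theta$, the inequality $F(\emptyset)\le F(G)$ reads

$$V_{k'}(\theta)+\gamma\Lambda(G)\le\int\psi_+. \tag{6}$$

We bound the right side in three steps.

*Step 1: Undoing the batch.* Pointwise,

$$\psi_+\le(v_k)_++\sum_{i\in B}\big((v_i)_+-(v_{i-1})_+\big)_+ .$$

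The first term integrates to $V_k(\theta-\kappa c_G)$. For $i\in G$ we have $v_i-v_{i-1}=p_i-\rho_i1_{W_i}$, whose positive part has integral at most $\rho_i\ell_i$ by Property 3. For $i\notin G$ we have $v_i-v_{i-1}=p_i$, so the $i$th summand is at most $p_i$ and vanishes unless $v_i>0$.

Let $S$ be the set of $i\in B\setminus G$ for which some time $a_i$ has $p_i(a_i)>0$ and $v_i(a_i)>0$. As $\{v_i>0\}\subseteq T$, we obtain

$$\int\psi_+\le V_k(\theta-\kappa c_G)+\Lambda(G)+\sum_{i\in S}\int_Tp_i. \tag{7}$$

*Step 2: Enlarging $T$.* We construct a set $R\supseteq T$ with

$$|R\cap W_i|\ge\frac{\ell_i}{2}\quad(i\in S),\qquad \int_R\psi\ge\int\psi_+-\mu LY. \tag{8}$$

For $i\in S$, Property 1 gives $\theta_i(a_i)<x_i(a_i)\le h_i$. Hence, for $t\in D_i$,

$$-\psi(t)\le\theta_i(t)-x_i(t)\le\theta_i(t)-\theta_i(a_i). \tag{9}$$

Let $J^+(\tau)$ be the size of the upward jump of $\theta$ at $\tau$, if any, plus $\kappa\sum_{j\in G:\,d_j=\tau}\rho_j$. Define $J^-(\tau)$ likewise, using downward jumps and entry times. These numbers bound the upward and downward jumps of every $\theta_i$, and $\sum_\tau(J^+(\tau)+J^-(\tau))\le Y$.

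Let $S^+$ consist of those $i\in S$ with $|D_i\cap[a_i,d_i)|\ge\ell_i/2$. Starting from $E^+=\emptyset$, go through $S^+$ in nondecreasing order of $d_i$. If $|E^+\cap[a_i,d_i)|<\ell_i/2$, add to $E^+$ a set

$$E_i\subseteq\big(D_i\cap[a_i,d_i)\big)\setminus E^+$$

that brings this measure to exactly $\ell_i/2$. Otherwise put $E_i=\emptyset$. We claim that, for every $\tau$,

$$\sum_{i\in S^+:\,a_i<\tau}|E_i\cap[\tau,\infty)|\le\mu L. \tag{10}$$

Indeed, let $j$ be the last index processed that contributes a positive term. The contributing sets are disjoint and lie in $[\tau,d_j)\subseteq[a_j,d_j)$. They all belong to $E^+$ just after $j$ is processed, and at that moment $|E^+\cap[a_j,d_j)|=\ell_j/2\le\mu L$.

By (9), $(-\psi(t))_+\le\sum_{a_i<\tau\le t}J^+(\tau)$ for $t\in E_i$. Integrating and using (10) gives

$$\int_{E^+}(-\psi)_+\le\mu L\sum_\tau J^+(\tau).$$

By Property 2, every $i\in S\setminus S^+$ has $|D_i\cap[s_i,a_i)|\ge\ell_i/2$. The mirror construction, in nonincreasing order of $s_i$, gives a set $E^-$ with the same bound in terms of $J^-$. Then $R=T\cup E^+\cup E^-$ satisfies (8).

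*Step 3: Using the maximality of $G$.* Put $Q=\sum_{i\in S}\rho_i|R\cap W_i|$. By (8), $\Lambda(S)\le2Q$. Since $\psi^{G\cup S}\ge\psi+(\kappa-1)c_S$, integration over $R$ yields

$$F(G)\ge F(G\cup S)\ge F(G)-\mu LY+(\kappa-1-2\gamma)Q.$$

Here $\kappa-1-2\gamma\ge63\mu$, so $Q\le LY/63$. By Property 3,

$$\sum_{i\in S}\int_Tp_i\le Q+\Lambda(S)\le3Q\le\frac{LY}{21}.$$

Together with (6) and (7), this proves (5). ■

We can now prove Theorem 1.

*Proof:* Let $L_i$ be the largest integer power of two not exceeding $\min_{j\ge i}\ell_j$. The $L_i$ are nondecreasing, and $L_i\le\ell_i\le2\mu L_i$ because the order is $\mu$-sorted. Group PHEVs with the same $L_i$ into a batch, and define

$$U_i(\theta)=\max_{A\subseteq\{1,\ldots,i\}}\Big[\int(q+\kappa c_A-\theta)_+-\frac{\kappa}{20}\Lambda(A)\Big].$$

We show by induction over batches that, if $k'$ ends the batch with value $L$, then every step function $\theta$ satisfies

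$$V_{k'}(\theta)\le U_{k'}(\theta)+\frac{2L}{21}\mathrm{TV}(\theta). \tag{11}$$

Let the batch be $\{k+1,\ldots,k'\}$, and take $G$ and $Y$ from Lemma 3. We have $\mathrm{TV}(\theta-\kappa c_G)\le Y$. Either $k=0$, in which case $V_0=U_0$, or the preceding batch has value at most $L/2$. In both cases,

$$V_k(\theta-\kappa c_G)\le U_k(\theta-\kappa c_G)+\frac{LY}{21}\le U_{k'}(\theta)+\frac{\kappa}{20}\Lambda(G)+\frac{LY}{21}$$

where the last step replaces $A$ by $A\cup G$. Insert this in (5) and use $L\rho(G)\le\Lambda(G)$:

$$V_{k'}(\theta)\le U_{k'}(\theta)+\frac{2L}{21}\mathrm{TV}(\theta)+\Big(\frac{4\kappa}{21}+\frac{\kappa}{20}+1-\gamma\Big)\Lambda(G).$$

Since $4\kappa/21+\kappa/20<31\mu\le\gamma-1$, (11) follows.

Now take the constant threshold $\theta=y$, which has no jumps. Let $A$ attain $U_n(y)$, let $T=\{q+\kappa c_A>y\}$, and let $w$ be given by Lemma 2. Applying (4) to the profiles that make up $z$, we get

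$$\begin{aligned}
\int(x_n-y)_+&\le\int_Tq+\kappa\sum_{i\in A}\rho_i\Big(|T\cap W_i|-\frac{\ell_i}{20}\Big)-y|T|\\
&\le\int w\Big(\kappa z-\frac y7\Big)\le\frac17\int(7\kappa z-y)_+ .
\end{aligned}$$

As $7\kappa=896\mu$, this proves (3). For $p=1$ take $y=0$, and for $p=\infty$ take $y=900\mu\|z\|_\infty$. For other $p$, integrate (3) against $p(p-1)y^{p-2}\,dy$. ■

*Remark 1:* In the slotted model, (3) says that $x_n$ is weakly majorized by $900\mu z$. The guarantee therefore holds for every monotone symmetric norm [14].

*Remark 2:* The constant is much smaller for flexible fleets. Suppose that $b_i/r_i\le\phi|W_i|$ for all $i$, with $\phi<1$. If the peak of Algorithm 1 exceeds $\|q\|_\infty$, it is at most some level $h_j$ by Property 1. All windows of PHEVs $i\le j$ that meet $W_j$ lie in an interval of length $3\ell_j/(1-\phi)$. Hence $\ell_jh_j\le\int_{W_j}x_j\le3\ell_j\|z\|_\infty/(1-\phi)$, and the peak is within a factor $3/(1-\phi)$ of optimal. Theorem 1 removes the dependence on $\phi$.

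*Remark 3:* The windows must be intervals. Arrange $2^m$ slots in a knockout tournament, and give each match a PHEV with unit need and no power limit that may use only its two slots. All laxities are equal. Serving the rounds in order gives peak $m/2$, whereas charging each PHEV in the losing slot gives peak 1.

### B. Water Filling in Other Orders

Suppose that each PHEV computes a positive index from its stay $|W_i|$, its need, and its power limit, and that smaller indices act first. Call the index *homogeneous* if a change of the unit of time, or of power, multiplies it by a fixed power of the conversion factor. These three data determine, and are determined by, $\ell_i$, $\rho_i$, and the dimensionless ratio $u_i=|W_i|/\ell_i\ge1$. The homogeneous indices are therefore exactly

$$I_i=\ell_i^{\alpha}\rho_i^{\beta}\,g(u_i) \tag{12}$$

with real $\alpha,\beta$ and an arbitrary function $g:[1,\infty)\to(0,\infty)$.

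*Theorem 2:*

1) The index (12) has a finite peak ratio if and only if $\alpha>0$, $\beta=0$, and $0<\inf g\le\sup g<\infty$. In particular, shortest stay first has an infinite peak ratio.
2) Earliest exit first and earliest entry first have infinite peak ratios, even without ties or power limits.

The proof uses two families of instances, both with $q=0$.

*Lemma 4:* Suppose that $W_i=[0,\omega_i)$ and $\rho_i=1$ for $i=1,\ldots,n$, and that $\omega_{i+1}\le\ell_i/2$ for $i<n$. The order $1,\ldots,n$ gives peak $n$, while some feasible load has peak at most 2. The same holds if PHEV $i$ is replaced by $m_i$ consecutive PHEVs with the same window and laxity and average power $1/m_i$.

*Proof:* Each PHEV sees a constant load on its window and adds its average power. For comparison, put $\omega_{n+1}=0$ and charge PHEV $i$, or its replacements, at constant power on $[\omega_{i+1},\omega_i)$. These intervals are disjoint. The $i$th has length at least $\omega_i-\ell_i$, so the power limits are respected. Its length is also at least $\omega_i/2$, so the load is at most 2. ■

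*Lemma 5:* Suppose that $\beta=0$ and $\limsup_{u\to\infty}g(u)=\infty$. For each $m\ge0$ there is an instance on $[0,1)$ with $2^m-1$ PHEVs, all with power limit 1, and a time $\tau\in(0,1]$, such that:

1) some feasible load is at most 2 everywhere and at most 1 on $[0,\tau)$;
2) a pass in index order gives load at least $m/2$ on an interval $P\subseteq[0,\tau)$ of positive length.

*Proof:* For $m=0$, take no PHEVs and $\tau=1$. Given the instance for $m$, put $\delta=|P|/2$ and place on $[-\delta,0)$ a second copy, compressed in time by the factor $\delta$. Write $P'$ and $\tau'$ for the images of $P$ and $\tau$. Compression multiplies all indices of the copy by the same number, and the two copies do not interact. The pass therefore gives load at least $m/2$ on both $P$ and $P'$.

Add one PHEV with power limit 1, laxity $\delta$, and window $[-K,\tau)$. By the assumption on $g$, we can choose $K>\delta$ so that it acts last. Its profile $p$ satisfies $\int_{-K}^{\tau}(1-p)=\delta=|P|/2$, so $p\ge1/2$ somewhere on $P$. By Property 1, its level is at least $(m+1)/2$. By (2), the final load on $P'$ is then at least $(m+1)/2$.

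For comparison, use the schedules of part 1) in both copies, and let the new PHEV charge at power 1 on its window except during $[-\delta,0)$. The resulting load is at most 2 everywhere and at most 1 before $\tau'$. Rescaling $[-K,1)$ to $[0,1)$ completes the induction, with $P'$ and $\tau'$ in place of $P$ and $\tau$. ■

We now prove Theorem 2.

*Proof:* Under the conditions in part 1), every index order is $\mu$-sorted with $\mu=(\sup g/\inf g)^{1/\alpha}$, and Theorem 1 applies. For the converse we distinguish five cases. In the first four we arrange $I_1\le\cdots\le I_n$ in Lemma 4, with $n$ arbitrarily large.

*Case 1:* $\beta\ne0$. Take $u_i=1$ and $\ell_i=2^{-i}$. The $i$th group has index $2^{-i\alpha}m_i^{-\beta}g(1)$. These indices increase if the $m_i$ grow fast enough when $\beta<0$, or decrease fast enough when $\beta>0$.

*Case 2:* $\beta=0$ and $\alpha\le0$. Take $u_i=1$, $\ell_i=2^{-i}$, and $m_i=1$.

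In the remaining cases, $\beta=0$ and $\alpha>0$.

*Case 3:* $\inf g=0$. Choose PHEV $n$ arbitrarily and work backward. Put $\ell_i=2\omega_{i+1}$, and choose $u_i$ with $g(u_i)$ so small that $I_i<I_{i+1}$.

*Case 4:* $g$ is unbounded on some interval $[1,\bar u]$. Put $\ell_i=(2\bar u)^{-i}$, and choose $u_1,u_2,\ldots\in[1,\bar u]$ successively so that the indices increase.

*Case 5:* $g$ is unbounded but is bounded on bounded sets. Lemma 5 gives a ratio of at least $m/4$ for every $m$. This case includes shortest stay first, for which $\alpha=1$ and $g(u)=u$.

For part 2), take $q=0$, $r_i=\infty$, $W_i=[-2^{-i},i\varepsilon)$, and $b_i=2^{-i-1}$, with $\varepsilon>0$. Both rules give the order $1,\ldots,n$. Charging PHEV $i$ on $[-2^{-i},-2^{-i-1})$ gives peak 1. In the pass, $x_i$ equals its maximum $H_i=\max_{j\le i}h_j$ throughout $[-2^{-i},0)$. Integrating over $W_i$, with $H_0=0$, gives

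$$(2^{-i}+i\varepsilon)H_i\ge2^{-i}H_{i-1}+2^{-i-1}.$$

Hence $\liminf_{\varepsilon\to0}H_n\ge n/2$. ■

### C. Water Filling Without Power Limits

If $r_i=\infty$ for all $i$, laxity equals length of stay, and the constant can be found exactly.

*Theorem 3:* Over instances without power limits, with arbitrary $q\ge0$ and arbitrary tie breaking, the peak ratio of Algorithm 1 is $2+\ln2$.

The lower bound is supplied by the following lemma.

*Lemma 6:* There are instances with $q=0$, no power limits, windows of length 1, and a feasible load of peak 1, on which some order gives a peak of at least $2+\ln2-\varepsilon$, for any prescribed $\varepsilon>0$.

*Proof:* Let $K,m\ge2$ be integers and $\delta=1/(2m)$. For $\tau=K,K-\delta,\ldots,\frac12+\delta$, serve a pair of PHEVs, each with need $\delta$, first on $[-\tau,1-\tau)$ and then on $[\tau-1,\tau)$. Finally, serve one PHEV with need 1 on $[-\frac12,\frac12)$. Charging pair $\tau$ on $[-\tau,-\tau+\delta)$ and $[\tau-\delta,\tau)$, and the last PHEV evenly, gives peak 1.

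While $\tau\ge1$, the two sides do not interact, and on each side a level $h$ is followed by $(1-\delta)h+\delta$. After the pair $\tau=1$, the load on $[-1,1)$ is thus a constant of at least $1-e^{1-K}$.

For $\tau<1$, each window lies in the union of the two preceding windows. By induction, each PHEV finds a load in $[h-\delta,h]$ on its window, where $h$ is the preceding level. It then raises its whole window to a level in $[h,h+\delta]$.

So after pair $\tau\le1$, the load has one value on $[-\tau,\tau-1)$ and a value at least as large on $[\tau-1,\tau)$, which is at least as long. Removing a strip of width $\delta$ from each end of $[-\tau,\tau)$ therefore does not decrease the mean load. On the successively shortened intervals, each pair $\tau<1$ adds $\delta/\tau$ to the mean, and the last PHEV adds 1. The final peak is at least

$$2-e^{1-K}+\sum_{1/2<\tau<1}\frac{\delta}{\tau}$$

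which tends to $2+\ln2$ as $K,m\to\infty$. ■

It remains to prove the upper bound in Theorem 3.

*Proof:* Normalize a feasible load $z$ to have peak 1. Let $H=\|x_n\|_\infty$; we may assume $H>1+\ln2$. Without power limits, $x_i=\max(x_{i-1},h_i)$ on $W_i$, so $H=h_j$ for some $j$. Scale time so that $|W_j|=1$. Then $|W_i|\le1$ for all $i\le j$.

For $0\le y\le H$, let $C_y$ be the connected component of $\{x_j\ge y\}$ containing $W_j$, and put $\Phi(y)=\int_y^H|C_{y'}|\,dy'$. By Property 1,

$$x_j-y\le q+\sum_{i\le j:\,h_i\ge y}p_i .$$

Any PHEV in this sum whose window meets $C_y$ has its whole window in $C_y$. Hence

$$\Phi(y)\le\int_{C_y}(x_j-y)\le\int_{C_y}z\le|C_y|. \tag{13}$$

Thus $\Phi'\le-\Phi$ almost everywhere, and $e^y\Phi(y)$ is nonincreasing. Also $\Phi(H-1)\ge1$, because every $C_y$ contains $W_j$. At $y_0=H-1-\ln2$ we therefore have $\Phi(y_0)\ge2$.

Write $C=C_{y_0}$. Every window of a PHEV $i\le j$ that meets $C$ lies within distance 1 of $C$, so

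$$y_0|C|+2\le y_0|C|+\Phi(y_0)\le\int_Cx_j\le|C|+2 .$$

This gives $y_0\le1$, that is, $H\le2+\ln2$. ■

## IV. Numerical Examples

Table I lists four slotted instances, with each PHEV written as (window, need, power limit). Table II gives the resulting peaks, evaluated exactly from (2).

TABLE I
Data of the Four Examples

| No. | nonPHEV load | PHEVs |
|---|---|---|
| 1 | 0 | $([0,2),12,\infty)$, $([1,3),12,\infty)$ |
| 2 | 0 | $([0,8),8,4)$, $([4,9),6,4)$, $([7,10),6,4)$ |
| 3 | $(2,0,0,0)$ | $([0,3),10,4)$, $([2,4),4,4)$ |
| 4 | 0 | $([0,1),4,\infty)$, $([0,2),6,4)$ |

TABLE II
Peak Load After One Pass

| No. | Earliest exit | Shortest stay | Least laxity | Optimum |
|---|---|---|---|---|
| 1 | 9 | 9 | 9 | 8 |
| 2 | 10/3 | 2 | 2 | 2 |
| 3 | 4 | 5 | 4 | 4 |
| 4 | 6 | 6 | 7 | 6 |

In Example 1, the flat load $(8,8,8)$ is feasible, but the two orders give $(6,9,9)$ and $(9,9,6)$. Example 2 shows how the exit order pushes load into later, shorter windows.

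In Example 3, the PHEV with the shorter stay is the more flexible one. Serving it first gives $(5,4,5,2)$, while the laxity order gives a flat curve. Example 4 shows that the laxity order need not be exact when the entry times coincide. In that case the order of [1] should be kept.

## V. Conclusion

For interval windows known in advance, constant power limits, and nonnegative nonPHEV load, one pass of water filling in order of laxity is within an absolute constant of the optimum in every $L^p$ norm. Among homogeneous indices, only those comparable to a positive power of the laxity have a bounded peak ratio.

Without power limits, the peak ratio of the laxity order is exactly $2+\ln2$. With power limits, we have shown only that it lies between $2+\ln2$ and 900. The upper value establishes independence of the horizon and the fleet size but is too large for sizing a transformer, and the exact constant remains open.
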